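\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{a4wide,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wick}[1]{\,{:}#1{:}\,}

\begin{document}

\title{The Sharp Threshold for the Normal Approximation of Spherical Poisson Waves and Needlet Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the asymptotic total variation distance between a band-limited spherical Poisson field and the Gaussian field with the same covariance, for every bandwidth from a single eigenspace to a complete needlet scale. In particular, a superposition of $R$ (on average) randomly centred Legendre waves of degree $\ell$ is indistinguishable from a Gaussian spherical harmonic if and only if $R\gg\ell\sqrt{\log\ell}$. The dimension may thus be almost proportional to the sample size. The distance equals $2\Phi(\ell\sqrt{\log\ell}/(2\pi R))-1+o(1)$, and in the critical window the nodal length is an asymptotically optimal test of Gaussianity. The proof rests on a new bound for the first Poisson chaos, expressed through the Hilbert--Schmidt norms of the third and fourth cumulants, and on a sampling inequality for eigenfunctions that holds below the range of matrix concentration.
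\end{abstract}

\section{Introduction}

This paper determines how many points a Poisson measure on the sphere must contain before its harmonic or wavelet coefficients, taken all together, become Gaussian. We work in total variation. The answer therefore applies to every statistic of the field, including discontinuous ones such as thresholding estimators or numbers of nodal domains. Our techniques combine Stein's identity on the Poisson space with integration by parts in the positions of the points. Most of the work goes into the case where the number of points barely exceeds the number of coefficients.

\subsection{Motivation and overview}

Durastanti, Marinucci and Peccati \cite{DMP} considered $d$ needlet coefficients, at scale $B^j$, of a Poisson measure with $R$ expected points. Using the Stein--Malliavin inequalities of \cite{PZ}, they bounded a smooth distance to Gaussianity by $dB^j/\sqrt R$, plus a covariance term. A complete scale has $d\asymp B^{2j}$. They noted that this case calls for a Gaussian vector with dependent components, and that their estimate then requires $R\gg B^{6j}\asymp d^3$.

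Narrower frequency bands were studied later. Bourguin, Durastanti, Marinucci and Todino \cite{BDMT} introduced \textit{spherical Poisson waves}, where the band is a single eigenspace. These are a finite version of Berry's picture \cite{Berry} of a random eigenfunction as a superposition of many elementary waves. Castaldo and Durastanti \cite{CD} treated needlets of shrinking bandwidth. Both papers give upper bounds, in Wasserstein distance or against smooth test functions. Such bounds do not say when the field stops being Gaussian, and they do not control its nodal geometry.

The general theory does not settle the question either. For isotropic summands of norm $\sqrt d$, the Wasserstein bounds of \cite{Zhai,Bonis} are small only when $d^2\ll R$. The recent local limit theorem of \cite{Kats}, proved under smoothness assumptions on the summands, has the same range. We show that $d^2$ is the true threshold for a complete needlet scale, but that for waves the threshold is only $d\sqrt{\log d}$.

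\subsection{Main contributions}

Let $dx$ be the uniform probability on $\Sp$. Let $N$ be a Poisson measure with intensity $R\nu$, where $\nu(dx)=f(x)dx$ is a probability and $f$ is measurable, bounded and bounded away from zero. Let $V$ be the space spanned by the spherical harmonics with degrees $L-w+1,\dots,L$, all comparable to $L$, and let $K$ be its reproducing kernel in $L^2(\nu)$. We compare the field
\[
F(x)=\frac1{\sqrt R}\int_{\Sp}K(x,z)\,(N-R\nu)(dz)
\]
with the centred Gaussian field $Z$ of covariance $K$. Set
\begin{equation}\label{e:sigma}
\sigma^2=\frac{1}{6R}\iint K^3\,d\nu\,d\nu+\frac1{24R^2}\iint K^4\,d\nu\,d\nu .
\end{equation}
Our main result, Theorem \ref{t:main}, states that as $L\to\infty$, with no restriction on $R$,
\begin{equation}\label{e:intro}
d_{TV}(F,Z)=2\Phi(\sigma/2)-1+o(1)\qquad\text{and}\qquad d_{TV}(F,Z)\asymp\min(\sigma,1),
\end{equation}
where $\Phi$ is the standard normal distribution function. It also identifies the likelihood ratio. For $f\equiv1$ there are three consequences.

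\begin{enumerate}
\item[(i)] The transition takes place at $R\asymp Lw^3+Lw^2\sqrt{\log(eL/w)}$ (Corollary \ref{c:bands}). It is caused by skewness for wide bands and by kurtosis for narrow ones. For a complete needlet scale it occurs at $R\asymp B^{4j}$.
\item[(ii)] For Poisson waves of degree $\ell$, uniformly in $R$ (Corollary \ref{c:waves}),
\[
d_{TV}(F,Z)=2\Phi\Big(\frac{\ell\sqrt{\log\ell}}{2\pi R}\Big)-1+o(1).
\]
\item[(iii)] In the critical window this distance is attained by a test that only measures the length of the nodal lines (Corollary \ref{c:waves} again).
\end{enumerate}

The theorem also covers arbitrary subfamilies of needlets in the thresholding range $R\ge CB^{2j}\log R$. There it replaces the rate $dB^j/\sqrt R$ of \cite{DMP} by $\sqrt d\,B^j/\sqrt R$, in total variation.

The method is as follows. The remainder in Stein's identity is an integral, over the position of one added point, of several derivatives of the test function. Taking absolute values under this integral is too costly. Instead, we remove each derivative by an integration by parts in a different, independent part of the sample. The covariances of the resulting weights multiply, and the Schur product theorem bounds the whole remainder by the integrals in (\ref{e:sigma}). The weights need only have the right order of magnitude.

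Using independent blocks of summands to gain derivatives is a classical device, see \cite{BCG,BC}. So is differentiation in the positions of Poisson points, see \cite{BD}. A profile of the form (\ref{e:intro}) is known for the transition from Wishart to Gaussian orthogonal matrices \cite{RR}, where both densities are explicit.

\subsection{About de-Poissonization}

The threshold is unchanged if the number of points is fixed. Let $f\equiv1$, let $R=n$ be an integer, and let $F^{(n)}=n^{-1/2}\sum_{i\le n}K(\cdot,X_i)$, with $X_i$ independent and uniform. Lemma \ref{l:depo} gives
\[
d_{TV}(F^{(n)},F)\le C\sqrt{d/n},\qquad d=\dim V,
\]
inside and above the critical window, where the right-hand side tends to zero. The corresponding estimate in \cite{DMP} is of order $d/n^{1/4}$, for Lipschitz test functions.

\subsection{Plan}

Section \ref{s:prm} proves an abstract total variation theorem for vectors in the first Poisson chaos, under a regularity assumption. Section \ref{s:bands} collects the facts on harmonics and needlets that we use, and evaluates (\ref{e:sigma}). Section \ref{s:ibp} verifies the regularity assumption on the sphere. The main theorem and its corollaries are in Section \ref{s:main}.

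\section{Poisson Random Measures and Total Variation Bounds}\label{s:prm}

We refer to \cite{LP} for the Mecke formula and for the multiple integrals $I_j$ with respect to a compensated Poisson measure, and to \cite{NP} for Gaussian chaos.

\begin{assumption}\label{a:frame}
\textrm{$N$ is a Poisson measure whose intensity $\mu$ is non-atomic with total mass $R$, and $\hat N=N-\mu$. The space $V$ is Euclidean, of dimension $d\ge1$, and $x\mapsto v_x\in V$ is a measurable map such that}
\[
\int v_x\otimes v_x\,\mu(dx)=\mathrm{Id},\qquad |v_x|^2\le\varrho .
\]
\end{assumption}

The vector $F=\int v_x\,\hat N(dx)$ is then centred, with identity covariance. Let $Z$ be a standard Gaussian vector in $V$, with law $\gamma$. Put
\[
k(x,z)=k_x(z)=\langle v_x,v_z\rangle,\qquad T_q=\int v_x^{\otimes q}\mu(dx),\qquad
\sigma^2=\frac{\|T_3\|^2}{3!}+\frac{\|T_4\|^2}{4!}.
\]
Here $T_q$ is the $q$th cumulant of $F$ and $\|\cdot\|$ is the Hilbert--Schmidt norm, so $\|T_q\|^2=\iint k^q\,d\mu\,d\mu$. For $y\in V$ write $y_x=\langle y,v_x\rangle$ and $\wick{y_x^q}=|v_x|^qH_q(y_x/|v_x|)$, where $H_q$ is the Hermite polynomial. Define
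\begin{equation}\label{e:W}
W(y)=\int\Big(\frac{\wick{y_x^3}}{3!}+\frac{\wick{y_x^4}}{4!}\Big)\mu(dx).
\end{equation}
Then $EW(Z)=0$, $EW(Z)^2=\sigma^2$ and $E|\nabla W(Z)|^2\le4\sigma^2$.

We record some elementary bounds. Since $\iint k^2=\int|v_x|^2\mu(dx)=d$ and $|k|\le\varrho$,
\begin{equation}\label{e:elem}
d\le\varrho R,\qquad \sigma\ge\frac1{5R},\qquad \iint|k|^q\le\varrho^{q-4}\|T_4\|^2\quad(q\ge4).
\end{equation}
For $r\ge2$ we have $\int|k_x|^rd\mu\le\varrho^{r-1}$, so by the Schur test the operator with kernel $k^r$ has norm at most $\varrho^{r-1}$. For $r=1$ it is a projection. Hence, for every tensor $t$ of order $r\ge1$,
\begin{equation}\label{e:bessel}
\int\langle t,v_x^{\otimes r}\rangle^2\mu(dx)\le\varrho^{r-1}\|t\|^2 .
\end{equation}
The Cauchy--Schwarz inequality then bounds the operator norms of $T_q$:
\begin{equation}\label{e:flat}
\|T_q\|_{V^{\otimes r}\to V^{\otimes(q-r)}}\le\varrho^{(q-2)/2},\qquad 1\le r\le q-1 .
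\end{equation}

\begin{definition}\label{d:reg}
A random vector $Y$ in $V$ is \textbf{$A$-regular} if it can be realized jointly with a random vector $S$ in $V$ and a measurable family of random variables $\Lambda(e)$ with the following properties. For all $e\in V$ with $|e|^2\le\varrho$, and all smooth bounded $g$ with bounded derivatives,
\begin{align}
&E\langle S,e\rangle^2\le A|e|^2,\qquad E\Lambda(e)^2\le A,\qquad E|\Lambda(e)-1|\le A|e|,\label{e:r1}\\
&\big|E\,\partial_eg(Y)-E[\langle S,e\rangle g(Y)]\big|\le AR^{-30}\|\partial_eg\|_\infty,\label{e:r2}\\
&\big|Eg(Y+e)-E[\Lambda(e)g(Y)]\big|\le AR^{-30}\|g\|_\infty .\label{e:r3}
\end{align}
\end{definition}

Thus $S$ acts as a score, and $\Lambda(e)$ as the likelihood ratio of a shift. Nothing in the definition requires $Y$ to be close to Gaussian.

\begin{theorem}\label{t:abs}
Let Assumption \ref{a:frame} hold. In Parts 1 and 2, suppose that $\varrho\le1$ and that $F=F_0+F_1+\dots+F_9$, where the summands are independent and $F_1,\dots,F_9$ are $A$-regular. Below, $C$ depends only on $A$.
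\begin{enumerate}
\item One has $d_{TV}(F,Z)\le C\sigma$, and
\[
\big|d_{TV}(F,Z)-\tfrac12E|W(Z)|\big|\le C\sigma(\sqrt\varrho+\sqrt\sigma).
\]
\item Consider a sequence of models with $A$ fixed, $\varrho\to0$ and $\sigma\to\sigma_0<\infty$. Let $u_F$ be the density, with respect to $\gamma$, of the absolutely continuous part of the law of $F$. Then $W(Z)$ converges in law to $\mathcal N(0,\sigma_0^2)$,
\[
\log u_F(Z)=W(Z)-\sigma^2/2+o_P(1),\qquad d_{TV}(F,Z)\to2\Phi(\sigma_0/2)-1 .
\]
\item Without any regularity assumption, if $\varrho\le A$ then $d_{TV}(F,Z)\ge1-C/\sigma$.
\end{enumerate}
\end{theorem}

We need two lemmas. The first is the source of all the cancellation.

\begin{lemma}\label{l:schur}
Let $U_1,\dots,U_j$ be random vectors with $E\langle U_i,e\rangle^2\le a_i|e|^2$ for all $e\in V$. Let $M$ be a random field with bounded second moments, and suppose that $U_1,\dots,U_j,M$ are independent. Then, for every bounded map $\phi$ with values in a Euclidean space,
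\begin{align*}
&E\Big|\int\phi(x)M(x)\prod_{i}\langle U_i,v_x\rangle\,\mu(dx)\Big|^2\\
&\qquad\le a_1\cdots a_j\iint\langle\phi(x),\phi(z)\rangle\,E[M(x)M(z)]\,k(x,z)^j\,\mu(dx)\mu(dz).
\end{align*}
\end{lemma}

\begin{proof}
Let $c_i(x,z)=E\langle U_i,v_x\rangle\langle U_i,v_z\rangle$. By independence, the left-hand side is the double integral of $\langle\phi(x),\phi(z)\rangle E[M(x)M(z)]\prod_ic_i(x,z)$. All the factors are positive semidefinite kernels, and so are the $a_ik-c_i$. A pointwise product of such kernels is positive semidefinite, and hence has a nonnegative double integral. We may therefore replace each $c_i$ by $a_ik$ in turn.
\end{proof}

\begin{lemma}\label{l:score}
Under the hypotheses of Part 1, let $\tau=R^{-3}$ and $F'=F+\tau Z$, with $Z$ independent of $F$. Let $u$ be the smooth positive density of $F'$ with respect to $\gamma$. Then
\[
d_{TV}(F,F')\le CR^{-2},\quad\int u|\nabla W|^2d\gamma\le C\sigma^2,\quad
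\int|\nabla u-u\nabla W|\,d\gamma\le C\sigma\sqrt\varrho .
\]
\end{lemma}

\begin{proof}
By (\ref{e:elem}), $R^{-2}\le5\sigma\sqrt\varrho$, so errors of order $R^{-2}$ are acceptable throughout. From (\ref{e:r1}) and (\ref{e:r3}) we get $d_{TV}(F,F+e)\le C|e|/\sqrt\varrho+CR^{-30}$ for all $e\in V$. Since $E|Z|\le\sqrt{\varrho R}$, the first claim follows.

\textit{Step 1: Stein's identity.} Let $h:V\to V$ be smooth and compactly supported, with $|h|\le1$. Put $h_\tau=Eh(\cdot+\tau Z)$ and $g_x=\langle v_x,h_\tau\rangle$. The derivatives of order $j$ of $g_x$, along vectors of norm at most one, are bounded by $C_j\tau^{-j}$. Gaussian integration by parts gives
\[
\int\langle\nabla u,h\rangle d\gamma=E[\langle F',h(F')\rangle-\dv h(F')]
=E[\langle F,h_\tau(F)\rangle-\dv h_\tau(F)]+O(\tau\sqrt d).
\]
Write $\partial_x$ for the derivative along $v_x$. By the Mecke formula and Assumption \ref{a:frame}, the last expectation is $\int E[g_x(F+v_x)-g_x(F)-\partial_xg_x(F)]\mu(dx)$. By Taylor's formula, it equals
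\begin{equation}\label{e:taylor}
\int E\Big[\tfrac12\partial_x^2g_x(F)+\tfrac16\partial_x^3g_x(F)+\int_0^1\frac{(1-t)^3}{6}\,\partial_x^4g_x(F+tv_x)\,dt\Big]\mu(dx).
\end{equation}

\textit{Step 2: the remainder.} Let $S_i,\Lambda_i$ be the weights of $F_i$, realized independently for different $i$. Apply (\ref{e:r3}) to $F_5$ and then (\ref{e:r2}) to $F_1,\dots,F_4$, each time conditionally on the other summands. This gives
\[
E\,\partial_x^4g_x(F+tv_x)=E\Big[\langle v_x,h_\tau(F)\rangle\,\Lambda_5(tv_x)\prod_{i=1}^4\langle S_i,v_x\rangle\Big]+O(R^{-30}\tau^{-4}).
\]
Integrate in $x$, use $|h_\tau|\le1$, and apply Lemma \ref{l:schur} with $\phi(x)=v_x$. The last term of (\ref{e:taylor}) is then at most $C(\iint|k|^5)^{1/2}+CR^{-2}\le C\sigma\sqrt\varrho$ in absolute value.

\textit{Step 3: from derivatives to differences.} Define
\[
\Omega_xg(y)=\int k(x,z)\,[g(y+v_z)-g(y)]\,\mu(dz),\qquad\mathcal E_x=\Omega_x-\partial_x .
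\]
Since $\int k(x,z)v_z\,\mu(dz)=v_x$,
\[
\mathcal E_xg(y)=\int k(x,z)\int_0^1(1-t)\,\partial_z^2g(y+tv_z)\,dt\,\mu(dz).
\]
Arguing as in Step 2 with three of the summands, we can replace $\mathcal E_x$, inside an expectation, by the weight $\langle U,v_x\rangle$, where
\[
U=\int v_z\langle S_1,v_z\rangle\langle S_2,v_z\rangle\int_0^1(1-t)\Lambda_3(tv_z)\,dt\,\mu(dz).
\]
By Lemma \ref{l:schur} and the Schur test,
\[
E\langle U,e\rangle^2\le C\iint|\langle e,v_x\rangle\langle e,v_z\rangle|\,k(x,z)^2\mu(dx)\mu(dz)\le C\varrho|e|^2 .
\]

Let $j\in\{2,3\}$. The operator $\Omega_x^j-\partial_x^j$ is a sum of products of $j$ commuting factors $\partial_x$ or $\mathcal E_x$, at least one of which is $\mathcal E_x$. We convert each factor into a weight, using separate summands for separate factors. Nine summands suffice. At most six derivatives and four integrals against $\mu$ occur, so the total error is $O(R^{-30}\tau^{-6}R^4)=O(R^{-8})$. Lemma \ref{l:schur}, with $M=1$ and $\phi(x)=v_x$, now yields
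\[
\Big|\int E\,(\Omega_x^j-\partial_x^j)g_x(F)\,\mu(dx)\Big|\le C\sqrt\varrho\,\|T_{j+1}\|+CR^{-8}.
\]
For the differences we have the exact identity $E\,\Omega_x^jg(F)=E[g(F)I_j(k_x^{\otimes j})]$, which is the Fock space representation \cite[Chapter 18]{LP}. Hence
\begin{equation}\label{e:G}
\int\langle\nabla u,h\rangle d\gamma=E\langle G,h(F')\rangle+O(\sigma\sqrt\varrho),\qquad
G=\int v_x\Big(\frac{I_2(k_x^{\otimes2})}{2}+\frac{I_3(k_x^{\otimes3})}{6}\Big)\mu(dx).
\end{equation}
By the isometry, $E|G|^2=\|T_3\|^2/2+\|T_4\|^2/6\le4\sigma^2$.

\textit{Step 4: comparison with $\nabla W$.} We have $F_x=I_1(k_x)$, and the product formula gives
\begin{align*}
\wick{F_x^2}-I_2(k_x^{\otimes2})&=I_1(k_x^2),\\
\wick{F_x^3}-I_3(k_x^{\otimes3})&=3I_2(k_x^2\otimes k_x)+I_1(k_x^3)+\textstyle\int k_x^3\,d\mu .
\end{align*}
Multiply each of the four terms on the right by $v_x$ and integrate in $x$. By the isometry, (\ref{e:bessel}) and (\ref{e:flat}), the second moments of the results are bounded, in order, by
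\begin{align*}
&\int|T_3(v_z^{\otimes2})|^2d\mu\le\varrho\|T_3\|^2,&&18\iint|T_4(v_z^{\otimes2}\otimes v_{z'})|^2d\mu\,d\mu\le18\varrho\|T_4\|^2,\\
&\int|T_4(v_z^{\otimes3})|^2d\mu\le\varrho^2\|T_4\|^2,&&|T_4(T_3)|^2\le\varrho^2\|T_3\|^2 .
\end{align*}
So $E|G-\nabla W(F)|^2\le C\varrho\sigma^2$. The cumulants of $F_x$ are bounded by one, so we also have $E|\nabla W(F')-\nabla W(F)|^2\le C(R\tau)^2$. This proves the second claim. It also allows us to replace $G$ by $\nabla W(F')$ in (\ref{e:G}), and the supremum over $h$ gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:abs}]
We use two consequences of Gaussian isoperimetry \cite{Ledoux}, both with absolute constants. First, a set of measure $s\le1/2$ has Gaussian perimeter at least $cs\sqrt{\log(1/s)}$. Second,
\begin{equation}\label{e:cheeger}
\int\Big|g-\int g\,d\gamma\Big|\,d\gamma\le C\int|\nabla g|\,d\gamma .
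\end{equation}

\textit{Part 1.} Lemma \ref{l:score} gives $\int|\nabla u|d\gamma\le C\sigma$, and so $\int|u-1|d\gamma\le C\sigma$. By the Cauchy--Schwarz inequality,
\[
\int|u-1||\nabla W|\,d\gamma\le(C\sigma)^{1/2}\Big(\int(u+1)|\nabla W|^2d\gamma\Big)^{1/2}\le C\sigma^{3/2}.
\]
Applying (\ref{e:cheeger}) to $u-W$, we get $\int|u-1-W|d\gamma\le C\sigma(\sqrt\varrho+\sqrt\sigma)$. Both claims follow, because $d_{TV}(F',Z)=\frac12\int|u-1|d\gamma$.

\textit{Part 2.} By (\ref{e:flat}), every nontrivial contraction of $T_3$ or $T_4$ with itself has norm at most $C\sigma\sqrt\varrho\to0$. The theorems of Nualart--Peccati and Peccati--Tudor \cite[Theorems 5.2.7 and 6.2.3]{NP} then give the limit law of $W(Z)$.

The densities $u$ are uniformly integrable. Indeed, $\gamma(u>t)\le1/t$, so for $m\ge2$ the coarea formula gives
\[
c\sqrt{\log m}\int(u-m)^+d\gamma\le\int|\nabla u|\,d\gamma\le C\sigma .
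\]

Let $Y=\log u-W$. Take a smooth $\psi:\mathbb R\to[0,1]$ with compactly supported derivative, and a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$. Where $\psi'(Y)\chi(W/m)\ne0$, the density $u$ is bounded below by a positive constant depending on $\psi$ and $m$. Hence
\[
\big|\nabla\big(\psi(Y)\chi(W/m)\big)\big|\le C_{\psi,m}|\nabla u-u\nabla W|+C|\nabla W|/m .
\]
Apply (\ref{e:cheeger}), pass to the limit along the sequence, and then let $m\to\infty$. We find that $\psi(Y)-\int\psi(Y)d\gamma\to0$ in $L^1(\gamma)$.

Since $\psi$ is arbitrary, every subsequential limit law of $Y$ on $[-\infty,\infty]$ is a point mass. As $\int u\,d\gamma=1$ and the $u$ are uniformly integrable, this point is $-\sigma_0^2/2$. Therefore, with $\mathcal N$ standard normal,
\[
d_{TV}(F',Z)=\int(1-u)^+d\gamma\to E\big(1-e^{\sigma_0\mathcal N-\sigma_0^2/2}\big)^+=2\Phi(\sigma_0/2)-1 .
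\]
We conclude by noting that $\int|u_F-u|d\gamma\le2d_{TV}(F,F')\to0$.

\textit{Part 3.} Choose $q\in\{3,4\}$ so that $s=\|T_q\|$ is largest. We may assume $s\ge1$. By (\ref{e:elem}), $\|T_j\|\le Cs$ for $3\le j\le8$. For a tensor $t$ of order $j$, let $H_t(y)=\langle t,\wick{y^{\otimes j}}\rangle$ be the associated Hermite polynomial. From
\[
Ee^{\langle\xi,F\rangle-|\xi|^2/2}=\exp\sum_{j\ge3}\langle T_j,\xi^{\otimes j}\rangle/j!
\]
we get $EH_t(F)=\sum_\pi\langle t,\bigotimes_{b\in\pi}T_{|b|}\rangle$. Here $\pi$ runs over the partitions of $\{1,\dots,j\}$ into blocks of size at least three.

Let $Q=H_{T_q}$. Then $EQ(Z)=0$, $EQ(Z)^2=q!s^2$ and $EQ(F)=s^2$. The product formula $Q^2=\sum_rr!\binom qr^2H_{T_q\otimes_rT_q}$ writes $EQ(F)^2$ as a bounded number of complete contractions. Each involves two copies of $T_q$ and at most two further tensors $T_j$, and no tensor is contracted within itself. Such a contraction is at most the product of the Hilbert--Schmidt norms, so the terms with at most three tensors are $O(s^3)$.

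Exactly one term with four tensors is disconnected, and it equals $s^4$. In a connected term, contract two adjacent tensors first. One of them has indices left over, so by (\ref{e:flat}) the result has norm $O(s)$, and the term is again $O(s^3)$. Thus $\operatorname{Var}Q(F)\le Cs^3$. Chebyshev's inequality, applied to the set $\{Q>s^2/2\}$, ends the proof.
\end{proof}

\section{Waves and needlet coefficients}\label{s:bands}

\subsection{Background: frequency bands}

Fix $0<a<1$ and $0<\zeta_1\le1\le\zeta_2$. From now on, constants may depend on these three numbers. Let $\mathcal H_\ell$ be the space of real spherical harmonics of degree $\ell$. For integers $L,w\ge1$ with $L-w+1\ge aL$, put
\[
\cV=\bigoplus_{\ell=L-w+1}^L\mathcal H_\ell,\qquad D=\dim\cV\asymp Lw,\qquad\lambda=R/D .
\]
For a needlet band, $\lambda$ is of the order of the effective sample size of \cite{DMP}. We equip $\cV$ with the norm $\|\cdot\|_2$ of $L^2(dx)$. Its reproducing kernel is $K^0(x,z)=\sum_\ell(2\ell+1)P_\ell(\langle x,z\rangle)$, where $P_\ell$ is the Legendre polynomial. Since $K^0(x,x)=D$, we have $\|\phi\|_\infty\le\sqrt D\|\phi\|_2$ on $\cV$. See \cite{MP} for this background.

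\medskip
\noindent\textit{(Derivatives)} The infinitesimal rotations $J_1,J_2,J_3$ preserve $\cV$, and $\nabla\phi=\sum_\alpha(J_\alpha\phi)J_\alpha$. For $\phi\in\cV$,
\begin{equation}\label{e:rot}
\begin{aligned}
&|\nabla\phi|^2=\sum_\alpha(J_\alpha\phi)^2,\qquad a^2L^2\|\phi\|_2^2\le\sum_\alpha\|J_\alpha\phi\|_2^2\le2L^2\|\phi\|_2^2,\\
&|\nabla^2\phi|\le C\sum_{\alpha,\beta}|J_\alpha J_\beta\phi|+C\sum_\alpha|J_\alpha\phi| .
\end{aligned}
\end{equation}
In particular, $\|\nabla^j\phi\|_\infty\le CL^j\sqrt D\|\phi\|_2$ for $j=1,2$.

\medskip
\noindent\textit{(Delocalization)} It is classical that $P_\ell(\cos\vartheta)^2\le C/(1+\ell\sin\vartheta)$. For a unit vector $\phi\in\mathcal H_\ell$, Sogge proved that $\int\phi^4\le C\ell^{1/2}$ \cite{So86}, and that $\int_{B(x,r)}\phi^2\le Cr$ for every cap $B(x,r)$ of radius $r\ge1/\ell$ \cite{So16}. By the triangle inequality, every unit vector $\phi\in\cV$ satisfies
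\begin{equation}\label{e:sogge}
\int\phi^4dx\le Cw^2L^{1/2},\qquad\int_{B(x,r)}\phi^2\le Cwr\quad(r\ge1/L).
\end{equation}

\medskip
\noindent\textit{(Needlets)} Fix $B>1$ and a window $b$ which is positive on $(1/B,B)$ and zero elsewhere. The needlet $\psi_{jk}$ of \cite{NPW} is a positive multiple of $\sum_\ell b(\ell/B^j)(2\ell+1)P_\ell(\langle\cdot,\xi_{jk}\rangle)$, where the $\xi_{jk}$ are the nodes of a positive cubature formula of degree $\lfloor2B^{j+1}\rfloor$. By exactness of the cubature, the needlets of scale $j$ span the band $B^{j-1}<\ell<B^{j+1}$. For this band, $a=B^{-2}$ and $w\asymp L\asymp B^j$.

\subsection{The fields as Wiener--It\^o integrals}

Let $N$ have intensity $\mu=R\nu$, where $\nu=f\,dx$ is a probability and $\zeta_1\le f\le\zeta_2$. Let $V$ be any nonzero subspace of $\cV$, with the scalar product of $L^2(\nu)$, and let $K$ be its reproducing kernel. Assumption \ref{a:frame} holds with
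\[
v_x=K(x,\cdot)/\sqrt R,\qquad\varrho=1/(\zeta_1\lambda).
\]
The objects $F$, $Z$ and $\sigma$ of Section \ref{s:prm} are then those of the Introduction. For $\psi\in V$ we have $\langle F,\psi\rangle=R^{-1/2}\int\psi\,d\hat N$. So if $V$ is spanned by some needlets, $d_{TV}(F,Z)$ is exactly the distance between the vector of their centred coefficients and the Gaussian vector with the same covariance.

\begin{lemma}\label{l:mom}
For large $L$, one has $\iint(K^0)^4\asymp L^2w^4\log(eL/w)$ and $\iint(K^0)^3\le CLw^3$. If $w\ge2$, then also $\iint(K^0)^3\ge cLw^3$.
\end{lemma}

\begin{proof}
Let $s=(\ell_1+\ell_2+\ell_3)/2$ and $A_i=\binom{2i}i4^{-i}\asymp(i+1)^{-1/2}$. Adams' formula states that
\[
\frac12\int_{-1}^1P_{\ell_1}P_{\ell_2}P_{\ell_3}=\frac{A_{s-\ell_1}A_{s-\ell_2}A_{s-\ell_3}}{(2s+1)A_s}
\]
if $s$ is an integer and $s\ge\max_i\ell_i$, and that the integral vanishes otherwise. These numbers are nonnegative, so both moments increase with $w$. Since also $\iint|K^0|^q\le D^{q-1}$, it suffices to treat $w\le L/10$.

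In that case each triple of degrees with even sum contributes $\asymp L$ to the third moment. There are $\asymp w^3$ such triples if $w\ge2$.

The fourth moment equals $\sum_{i\le2L}(2i+1)m_i^2$, where $m_i=\int K^0(x,z)^2P_i(\langle x,z\rangle)dz$. Summing Adams' formula over $\ell_1,\ell_2$ gives
\[
m_i\le\frac{CLw^2}{w+i}\quad(i\le L),\qquad m_i\le\frac{CL^{1/2}w^2}{(w+2L-i)^{1/2}}\quad(L<i\le2L),
\]
and $m_i\ge cLw^2/i$ for even $i\in[2w,L]$. Summing over $i$ proves the claim.
\end{proof}

\section{Integration by parts on the sphere}\label{s:ibp}

Fix $\eta>0$, and let $C_0=C_0(\zeta_1)$ be a large constant. In this section we assume that
\begin{equation}\label{e:H}
\lambda\ge C_0\log L\qquad\text{or}\qquad\lambda\ge\eta\,w\sqrt{\log(eL/w)} ,
\end{equation}
and that $L$ is large. The other constants, including the lower bound on $L$, may depend on $\eta$. In both cases $\lambda\to\infty$ as $L\to\infty$. If the first condition holds, then $\log R\le C\lambda$. If it fails, the second one implies
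\begin{equation}\label{e:narrow}
w\le C\sqrt{\log L},\qquad\lambda\ge cw\sqrt{\log L},\qquad R\le L^2 .
\end{equation}
Throughout, $X_1,\dots,X_n$ are independent uniform points, with $\zeta_1R/18\le n\le R$.

\subsection{A technical result}

Matrix concentration gives the next lemma only when $n\ge CD\log D$, which is above the threshold for waves. To go below it, we use the barrier method of \cite{BSS}, in the randomized form of \cite{SV} and with a higher power of the resolvent as in \cite{LS}. The input specific to eigenfunctions is (\ref{e:bilinear}).

\begin{lemma}\label{l:samp}
With probability at least $1-R^{-30}$, every $\phi\in\cV$ satisfies
\begin{equation}\label{e:samp}
cn\|\phi\|_2^2\le\sum_{i=1}^n\phi(X_i)^2\le C(n+D\log R)\|\phi\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\kappa_x=K^0(x,\cdot)$ and $\mathsf H_j=\sum_{i\le j}\kappa_{X_i}\otimes\kappa_{X_i}$. The summands have norm $D$ and mean $\mathrm{Id}$. The matrix Chernoff bounds \cite{Tropp} give
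\[
P(\|\mathsf H_n\|_{op}\ge t)\le D(en/t)^{t/D}\quad(t\ge en),\qquad P(\lambda_{\min}(\mathsf H_n)\le n/2)\le De^{-n/(8D)} .
\]
This proves the upper bound, and also the lower bound if $\lambda\ge C_0\log L$. It remains to prove the lower bound under (\ref{e:narrow}).

For a unit vector $\phi\in\cV$, let $\mathsf T_\phi=\int\phi(x)^2\kappa_x\otimes\kappa_x\,dx$. Its trace is $D$. We have $(K^0)^2\le Cw^2L^2/(1+L\sin\vartheta)$ at angular distance $\vartheta$. Applying (\ref{e:sogge}) on dyadic annuli around $x$ and $-x$, we get
\[
\tr\mathsf T_\phi^2=\iint\phi(x)^2\phi(z)^2K^0(x,z)^2\,dx\,dz\le Cw^3L\log L\le CD\log^2L .
\]
By H\"older's inequality for Schatten norms, every positive operator $\mathsf Q$ therefore satisfies
\begin{equation}\label{e:bilinear}
\begin{aligned}
\int\phi(x)^2\langle\kappa_x,\mathsf Q\kappa_x\rangle\,dx=\tr(\mathsf Q\mathsf T_\phi)
&\le(\tr\mathsf Q^8)^{1/8}(\tr\mathsf T_\phi)^{3/4}(\tr\mathsf T_\phi^2)^{1/8}\\
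&\le CD^{7/8}(\log L)^{1/4}(\tr\mathsf Q^8)^{1/8}.
\end{aligned}
\end{equation}

Let $s_0=-n/800$. We construct adapted numbers $s_0\le s_1\le\dots\le s_n$ such that
\begin{equation}\label{e:barrier}
\mathsf H_j-s_j\succ0,\qquad\tr(\mathsf H_j-s_j)^{-8}\le D|s_0|^{-8}.
\end{equation}
This holds for $j=0$. Suppose it holds for $j$, and put
\[
\mathsf Q=(\mathsf H_j-s_j)^{-1},\qquad q(x)=\langle\kappa_x,\mathsf Q\kappa_x\rangle,\qquad p(x)=\langle\kappa_x,\mathsf Q^9\kappa_x\rangle/\tr\mathsf Q^9 .
\]
The function $p$ is a convex combination of squares of unit vectors of $\cV$. By (\ref{e:sogge}), (\ref{e:bilinear}) and (\ref{e:narrow}),
\[
\int p=1,\qquad\int p^2\le CL^{1/2}\log L,\qquad\int pq\le\frac{CD(\log L)^{1/4}}n\le C(\log L)^{-1/4}.
\]
So the set $\mathcal A=\{q\le1,\ p\le L^{2/3}\}$ satisfies $\int_{\mathcal A}p\ge1/2$. With $x=X_{j+1}$, define
\[
s_{j+1}=s_j+\delta,\qquad\delta=\tfrac1{48}\,p(x)\mathbf 1_{\mathcal A}(x).
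\]

If $x\notin\mathcal A$, then (\ref{e:barrier}) is preserved by monotonicity. Suppose $x\in\mathcal A$. Since $\delta\|\mathsf Q\|_{op}\le L^{2/3}D^{-7/8}$ is small, the operator $\mathsf Q'=(\mathsf Q^{-1}-\delta)^{-1}$ satisfies $\mathsf Q\preceq\mathsf Q'\preceq2^{1/9}\mathsf Q$, and it commutes with $\mathsf Q$. Thus
\[
\tr\mathsf Q'^8\le\tr\mathsf Q^8+16\,\delta\tr\mathsf Q^9,\qquad q':=\langle\kappa_x,\mathsf Q'\kappa_x\rangle\le2 .
\]
By the Sherman--Morrison formula, $(\mathsf H_{j+1}-s_{j+1})^{-1}=\mathsf Q'^{1/2}\mathsf N\mathsf Q'^{1/2}$, where
\[
\mathsf N=\mathrm{Id}-\frac{\mathsf Q'^{1/2}\kappa_x\otimes\mathsf Q'^{1/2}\kappa_x}{1+q'},\qquad0\preceq\mathsf N\preceq\mathrm{Id}.
\]
The Lieb--Thirring inequality $\tr(\mathsf Q'^{1/2}\mathsf N\mathsf Q'^{1/2})^8\le\tr(\mathsf Q'^8\mathsf N^8)$ then gives
\[
\tr(\mathsf H_{j+1}-s_{j+1})^{-8}\le\tr(\mathsf Q'^8\mathsf N)\le\tr\mathsf Q'^8-\tfrac13p(x)\tr\mathsf Q^9\le\tr\mathsf Q^8 .
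\]
This completes the induction.

The increments $\delta$ lie in $[0,L^{2/3}]$ and have conditional mean at least $1/96$. Using $e^{-t}\le1-t/2$ on $[0,1]$, we get
\[
P(s_n-s_0\le n/400)\le\exp(-cnL^{-2/3})\le\exp(-cL^{1/3}).
\]
Outside this event $\mathsf H_n\succeq n/800$. Since $R\le L^2$, the lemma follows.
\end{proof}

\subsection{Construction of the weights}

\begin{proposition}\label{p:reg}
Under (\ref{e:H}), the vector $Y=\sum_{i\le n}v_{X_i}$ is $A$-regular, with $A$ depending only on $a,\zeta_1,\zeta_2,\eta$.
\end{proposition}

\begin{proof}
View $X=(X_i)$ as a uniform point of the Riemannian product $(\Sp)^n$, and let $\mathcal G$ be the set where (\ref{e:samp}) holds. Choose a smooth function $\theta$ with values in $[0,1]$ and $|\nabla\theta|\le L$, equal to one within distance $1/L$ of $\mathcal G$ and to zero beyond distance $3/L$. By averaging, we may take $\theta$ invariant under simultaneous rotations of the points.

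Moving $X$ by $3/L$ changes $(\sum\phi(X_i)^2)^{1/2}$ by at most $C\sqrt D\|\phi\|_2$. Since $\lambda$ is large, (\ref{e:samp}) holds on the support of $\theta$, with different constants.

\textit{Step 1: a vector field that translates $Y$.} Let $\mathsf A$ be the map from $\cV$ to the tangent space at $X$ given by $\mathsf A\phi=(\nabla\phi(X_i))_i$, and let $\mathsf G=\mathsf A^*\mathsf A$. By (\ref{e:rot}) and (\ref{e:samp}), $\mathsf G\succeq cnL^2$ on the support of $\theta$. For $e\in V$, let $\bar e$ be the $L^2(dx)$-projection of $\sqrt Rfe$ on $\cV$, so that $\|\bar e\|_2\le C\sqrt n|e|$. Set
\[
\phi=\mathsf G^{-1}\bar e,\qquad\xi=\theta\,\mathsf A\phi .
\]
For $\psi\in V$, the derivative of $\langle Y,\psi\rangle=R^{-1/2}\sum\psi(X_i)$ along $\xi$ is $\theta R^{-1/2}\int\psi\bar e\,dx=\theta\langle e,\psi\rangle$. Thus the derivative of $Y$ along $\xi$ is $\theta e$. On the support of $\theta$,
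\[
\|\phi\|_2\le\frac{C|e|}{\sqrt nL^2},\qquad|\xi|\le|\mathsf A\phi|\le\frac{C|e|}L .
\]

Denote by a dot the covariant derivative in some direction. Then
\[
(\mathsf A\phi)^{\textstyle\cdot}=(\mathrm{Id}-\mathsf A\mathsf G^{-1}\mathsf A^*)\dot{\mathsf A}\phi-\mathsf A\mathsf G^{-1}\dot{\mathsf A}^*\mathsf A\phi ,
\]
and the operator in brackets is an orthogonal projection. For a unit direction that moves only $X_i$, the first term has norm at most $|\nabla^2\phi(X_i)|$. The second has norm at most
\[
\|\mathsf G^{-1/2}\|_{op}\cdot CL^2\sqrt D\,|\nabla\phi(X_i)|\le CL|\nabla\phi(X_i)| .
\]
Hence the second term, and the term coming from $\nabla\theta$, contribute at most $C|e|$ to the Hilbert--Schmidt norm of $\nabla\xi$. It follows that
\begin{align}
\|\nabla\xi\|_{op}&\le\theta\|\nabla^2\phi\|_\infty+C|e|\le C|e|,\label{e:op}\\
\|\nabla\xi\|^2&\le2\theta^2\sum_i|\nabla^2\phi(X_i)|^2+C|e|^2\le C\Big(1+\frac{\log R}\lambda\Big)|e|^2 .\label{e:hs}
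\end{align}

\textit{Step 2: the score.} The field $\xi$ is linear in $e$, so we can define $S$ by $\langle S,e\rangle=-\dv\xi$. The divergence theorem gives $E[\theta\,\partial_eg(Y)]=E[\langle S,e\rangle g(Y)]$, and (\ref{e:r2}) follows from Lemma \ref{l:samp}. The Ricci curvature of $(\Sp)^n$ equals one, so the Bochner--Yano identity gives
\[
E(\dv\xi)^2=E\tr(\nabla\xi\circ\nabla\xi)+E|\xi|^2\le E\|\nabla\xi\|^2+C|e|^2 .
\]
If $\lambda\ge C_0\log L$, this is at most $C|e|^2$ by (\ref{e:hs}).

Under (\ref{e:narrow}) we use symmetry. Let $\mathsf M$ be the operator of the form $\psi\mapsto\sum_i|\nabla^2\psi(X_i)|^2$ on $\cV$. It is a sum of independent terms, with $E\mathsf M\preceq CnL^4$ and $E\|\mathsf M-E\mathsf M\|^2\le CnL^8D^2$. The operator $E[\theta^2\mathsf G^{-1}\mathsf M\mathsf G^{-1}]$ commutes with rotations. By Schur's lemma it acts on each $\mathcal H_\ell$ as a scalar $t_\ell$. Taking the trace over $\mathcal H_\ell$,
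\[
t_\ell\le\frac C{n^2L^4}\Big(nL^4+\frac{E\|\mathsf M-E\mathsf M\|}{\sqrt{2\ell+1}}\Big)\le\frac Cn\Big(1+\sqrt{\frac w\lambda}\Big)\le\frac Cn .
\]
So $E[\theta^2\sum_i|\nabla^2\phi(X_i)|^2]\le C\|\bar e\|_2^2/n\le C|e|^2$, and again $E\langle S,e\rangle^2\le C|e|^2$.

\textit{Step 3: an exponential moment.} Let $|e|^2\le\varrho$. Then $|\xi|$ and $\|\nabla\xi\|_{op}$ are small. Also $\|\nabla\xi\|\le C$ by (\ref{e:hs}), because $\log R\le C\lambda^2$ in both cases of (\ref{e:H}).

For $t=\pm2$, consider the map $X\mapsto\exp_X(t\xi)$. By the formula for Jacobi fields on the sphere, its differential, after parallel transport, is $\mathrm{Id}+t\nabla\xi$ plus a matrix of trace norm at most $C|\xi|^2$. Now $\log\det(\mathrm{Id}+\mathsf U)\ge\tr\mathsf U-\|\mathsf U\|^2$ whenever $\|\mathsf U\|_{op}\le1/2$. Hence the Jacobian is at least $\exp(t\dv\xi-C)$. The map is homotopic to the identity, so its Jacobian has mean one. We conclude that $Ee^{2|\dv\xi|}\le C$.

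\textit{Step 4: shifts.} Let $\Psi_t$ be the flow of $\xi$, let $\Lambda_t$ be the density of $\Psi_t(X)$, and set $\Lambda(e)=\Lambda_1$. A trajectory that starts in $\mathcal G$ travels at most $C|e|/L<1/L$ in unit time. So $\theta=1$ along it, and $Y\circ\Psi_1=Y+e$ on $\mathcal G$. This gives (\ref{e:r3}).

For smooth $g$ on $(\Sp)^n$ we have $\frac d{dt}E\,g\circ\Psi_t=-E[(g\circ\Psi_t)\dv\xi]$. Hence $E|\Lambda_1-1|\le E|\dv\xi|\le C|e|$.

For the second moment we follow Cruzeiro \cite{Cr}. By the Jensen and Cauchy--Schwarz inequalities, for $0<t\le1$,
\begin{align*}
E\Lambda_t^2=E\exp\Big(-\int_0^t\dv\xi\circ\Psi_s\,ds\Big)&\le\frac1t\int_0^tE\big[\Lambda_se^{|\dv\xi|}\big]ds\\
&\le\sup_{s\le1}(E\Lambda_s^2)^{1/2}\,(Ee^{2|\dv\xi|})^{1/2}.
\end{align*}
The supremum is finite by compactness, so $E\Lambda_1^2\le Ee^{2|\dv\xi|}\le C$.
\end{proof}

\section{Sharp multidimensional bounds}\label{s:main}

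\subsection{Growing dimension}

We keep the setting of Section \ref{s:bands}, with $\sigma$ as in (\ref{e:sigma}) and $W$ as in (\ref{e:W}). Along a sequence of models, everything except $a,\zeta_1,\zeta_2$ may vary.

\begin{theorem}\label{t:main}
There are positive constants $c,C,C_0,L_0$, depending only on $a,\zeta_1,\zeta_2$, with the following property. Suppose that either $V=\cV$ and $R>0$ is arbitrary, or $V$ is any nonzero subspace of $\cV$ and $R\ge C_0D\log L$.
\begin{enumerate}
\item If $L\ge L_0$, then $c\min(\sigma,1)\le d_{TV}(F,Z)\le C\sigma$.
\item Along every sequence with $L\to\infty$,
\[
d_{TV}(F,Z)=2\Phi(\sigma/2)-1+o(1).
\]
\item If in addition $\sigma$ stays bounded, then the laws of $F$ and $Z$ are mutually contiguous, and their log-likelihood ratio is $W-\sigma^2/2+o_P(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\sigma\le M$. We claim that (\ref{e:H}) holds with $\eta=\eta(M)$. Only the case $V=\cV$ needs an argument. In that case $K-K^0/\zeta_2$ is positive semidefinite, so the Schur product theorem gives
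\[
\iint K^4d\nu\,d\nu\ge\zeta_2^{-4}\iint(K^0)^4d\nu\,d\nu\ge c\iint(K^0)^4dx\,dz .
\]
By Lemma \ref{l:mom}, $M\ge\sigma\ge cw\sqrt{\log(eL/w)}/\lambda$, which is the claim.

Split $N$ into independent Poisson measures $N_0,\dots,N_9$, of which the last nine have intensity $(\zeta_1R/9)\,dx$, and put $F_i=\int v_x\hat N_i(dx)$. For $i\ge1$, the number of points of $N_i$ lies in $[\zeta_1R/18,R]$, except with probability $2e^{-cR}$. Given this number, take the weights of Proposition \ref{p:reg}. On the exceptional event take $S=0$ and $\Lambda=1$. Then $F_1,\dots,F_9$ are $A$-regular with $A=A(M)$, and $\varrho\to0$ as $L\to\infty$. So Parts 1 and 2 of Theorem \ref{t:abs} apply.

Taking $M=1$ gives the upper bound in Part 1. Passing to subsequences on which $\sigma$ converges gives Part 2 for bounded $\sigma$, and the expansion in Part 3. Contiguity then follows from Le Cam's first lemma.

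Now suppose that $\sigma\to\infty$. If $\lambda\ge1/4$, Part 3 of Theorem \ref{t:abs} gives $d_{TV}(F,Z)\to1$. If $\lambda<1/4$, then $V=\cV$, and $2N(\Sp)<D$ with probability tending to one. On this event $F$ lies in a finite union of smooth images of manifolds of dimension less than $D$. That set is $\gamma$-null, so again $d_{TV}(F,Z)\to1$. This completes Part 2.

Finally, $E|W(Z)|\ge c\sigma$ by hypercontractivity. For small $\sigma$ and large $L$, the lower bound in Part 1 therefore follows from Part 1 of Theorem \ref{t:abs}. For $\sigma$ bounded away from zero it follows from Part 2.
\end{proof}

\begin{corollary}\label{c:bands}
\begin{enumerate}
\item Let $f\equiv1$, $V=\cV$ and $L\to\infty$, and put
\[
R^*=Lw^3+Lw^2\sqrt{\log(eL/w)} .
\]
Then $d_{TV}(F,Z)\to0$ if and only if $R/R^*\to\infty$, and $d_{TV}(F,Z)\to1$ if and only if $R/R^*\to0$. For a complete needlet scale, $R^*\asymp B^{4j}$.
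\item Let $\zeta_1\le f\le\zeta_2$, let $j$ be large, and let $R\ge CjB^{2j}$. Then any $d$ centred needlet coefficients of scale $j$ are within total variation distance $C\sqrt d\,B^j/\sqrt R$ of the Gaussian vector with the same covariance.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 follows from Theorem \ref{t:main} and Lemma \ref{l:mom}. For Part 2, let $V$ be the span of the needlets. Then $\sigma^2\le(\varrho+\varrho^2)\iint k^2\le2\varrho d$, and $\varrho\le CB^{2j}/R$.
\end{proof}

We now prove the de-Poissonization estimate announced in the Introduction. As shown above, its hypothesis (\ref{e:H}) holds in the setting of Theorem \ref{t:main} whenever $\sigma$ is bounded.

\begin{lemma}\label{l:depo}
Let $f\equiv1$, let $R=n$ be an integer, and assume (\ref{e:H}) with $L$ large. Put $F^{(m)}=\sum_{i\le m}v_{X_i}$, with $X_i$ independent and uniform. Then $d_{TV}(F^{(n)},F)\le C\sqrt{d/n}$, where $d=\dim V$.
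\end{lemma}

\begin{proof}
Let $m\ge n/2$. Then $F^{(m)}$ contains three independent sums of $\lfloor n/6\rfloor$ terms, which are regular by Proposition \ref{p:reg}. For $|g|\le1$, let $g_\tau=Eg(\cdot+\tau Z)$ with $\tau=n^{-3}$. As in Lemma \ref{l:score}, replacing $g$ by $g_\tau$ changes $Eg(F^{(m)})$ by $O(n^{-2})$. Since $\int v_x\,dx=0$,
\[
Eg_\tau(F^{(m+1)})-Eg_\tau(F^{(m)})=\int_{\Sp}\int_0^1(1-t)\,E\,\partial_x^2g_\tau(F^{(m)}+tv_x)\,dt\,dx .
\]
Convert the two derivatives and the shift into weights. By Lemma \ref{l:schur}, the result is at most $C(\iint k^2dx\,dz)^{1/2}+Cn^{-2}\le C\sqrt d/n$ in absolute value. So $d_{TV}(F^{(m)},F^{(m+1)})\le C\sqrt d/n$. It remains to note that $F$ has the law of $F^{(m)}$ with $m=N(\Sp)$, that $E|N(\Sp)-n|\le\sqrt n$, and that $P(N(\Sp)<n/2)\le4/n$.
\end{proof}

\subsection{Poisson waves and nodal lines}

Take $f\equiv1$ and $V=\mathcal H_\ell$. Then
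\[
F(x)=\frac{2\ell+1}{\sqrt R}\sum_{z\in\operatorname{supp}N}P_\ell(\langle x,z\rangle)
\]
is the Poisson wave of \cite{BDMT}, up to normalization, and $Z$ is the Gaussian random spherical harmonic. Let $\mathcal L(y)$ be the length of the zero set of $y$, and put
\[
\widetilde{\mathcal L}(y)=\frac{\mathcal L(y)-\pi\sqrt{2\ell(\ell+1)}}{\sqrt{(\log\ell)/32}} .
\]
The two constants are the mean and the asymptotic standard deviation of $\mathcal L(Z)$, see \cite{Wig}.

\begin{corollary}\label{c:waves}
Let $\ell\to\infty$ and $s=\ell\sqrt{\log\ell}/(\pi R)$. Then $d_{TV}(F,Z)=2\Phi(s/2)-1+o(1)$. If $s\to s_0\in[0,\infty)$, then
\[
\widetilde{\mathcal L}(F)\overset{\mathrm{Law}}{\longrightarrow}\mathcal N(-s_0,1),
\]
and the event $\{\widetilde{\mathcal L}<-s_0/2\}$ asymptotically attains the total variation distance.
\end{corollary}

\begin{proof}
It is known that $\frac12\int_{-1}^1P_\ell^4\sim3\log\ell/(2\pi^2\ell^2)$, see \cite{MW}. With Lemma \ref{l:mom}, this gives
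\[
\frac{\|T_4\|^2}{24}\sim\frac{(2\ell)^4}{24R^2}\cdot\frac{3\log\ell}{2\pi^2\ell^2}=s^2,\qquad\|T_3\|^2\le\frac{C\ell}R\le\frac{Cs}{\sqrt{\log\ell}} .
\]
The first claim now follows from Theorem \ref{t:main}.

Marinucci, Rossi and Wigman \cite{MRW} proved that $\widetilde{\mathcal L}(Z)+\widetilde h_4\to0$ in $L^2$, and that both variables are asymptotically standard normal. Here $\widetilde h_4$ is $\int H_4(Z(x)/\sqrt{2\ell+1})\,dx$, divided by its standard deviation. When $s\to s_0$, the cubic part of $W(Z)$ is negligible, so $W(Z)=s_0\widetilde h_4+o_P(1)$. The log-likelihood ratio is therefore
\[
-s_0\widetilde{\mathcal L}-s_0^2/2+o_P(1).
\]
Le Cam's third lemma gives the limit law of $\widetilde{\mathcal L}(F)$. The probabilities of the stated event under the two laws then tend to $\Phi(s_0/2)$ and $\Phi(-s_0/2)$.
\end{proof}

\begin{remark}
\textrm{By contiguity, any property that Gaussian spherical harmonics have with probability tending to one is shared by Poisson waves once $R\ge c\,\ell\sqrt{\log\ell}$, for any fixed $c>0$. For example, the number of nodal domains of $F$, divided by $\ell^2$, converges in probability to the constant of Nazarov and Sodin \cite{NS}. When $R\gg\ell\sqrt{\log\ell}$, all limit theorems in distribution transfer as well. At such intensities most caps of radius $1/\ell$ may contain no point at all.}
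\end{remark}

\begin{remark}
\textrm{Two cases are not covered. We have assumed that all the frequencies are comparable, which allows only a bounded number of consecutive needlet scales. For proper subspaces of $\cV$, Theorem \ref{t:main} requires an effective sample size of at least $C_0\log L$. On the other hand, Theorem \ref{t:abs} uses nothing about the sphere, and it applies to any model in which Definition \ref{d:reg} can be verified.}
\end{remark}

\end{document}
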